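# An Optimal Technique for Upper Bounding the Approximate Spectral Norm of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare bounded the spectral norm of a decision tree, whose nodes may compute arbitrary boolean functions, by a weight computed from the norms of the nodes. We show that his theorem is the endpoint of a one-parameter family of inequalities. The other members use smaller weights, and they bound the approximate spectral norm and the Fourier $\ell_p$ norms. For every tree shape, every assignment of node norms that are powers of two, and every error at most $1/3$, the bound on the approximate norm is optimal up to a fixed polynomial.

As an application, polynomial size parity trees with $O(\log^2 n)$ additional AND/OR nodes are agnostically learnable in polynomial time at fixed accuracy. With $O(\log^3 n)$ such nodes they remain learnable and have depth two threshold circuits. Learning is under the uniform distribution with membership queries.

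## 1 Introduction

The spectral norm measures how economically a function can be written in terms of parities. Most of its uses allow the function to be perturbed slightly first. We determine what this freedom is worth for decision trees.

### 1.1 Definitions

Write $f:\{-1,+1\}^n\to\mathbb C$ as $\sum_I\widehat f(I)\chi_I$, where $\chi_I(x)=\prod_{i\in I}x_i$. Its *spectral norm* is $L(f)=\sum_I|\widehat f(I)|$. For real $f$, the *approximate spectral norm* is
$$L_\epsilon(f)=\min\{L(p):p\text{ real},\ \|f-p\|_\infty\le\epsilon\}.$$

A *universal decision tree* $T$ is a full binary tree with a boolean ($\pm1$ valued) function $g_v$ at each node $v$. An input $x$ moves from an internal node $v$ to the child selected by $g_v(x)$. If it arrives at the leaf $l$, then $T(x)=g_l(x)$. We write $T_-,T_+$ for the subtrees of the root and $|T|$ for the number of nodes.

### 1.2 The Problem

Extending a bound of Kushilevitz and Mansour [KM], Bellare [Be] proved
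$$L(T)\le w(T):=\sum_{\text{leaves }l}L(g_l)\prod_{\text{ancestors }v\text{ of }l}\frac{L(g_v)+1}{2}.$$
Equality holds when the node functions have mean zero and depend on disjoint variables. So the node norms alone cannot give a better bound on $L(T)$.

The weight is exponential in the number of non-parity nodes on a path. His applications, however, need only a bound on $L_\epsilon(T)$, which can be much smaller. We ask for the best bound on $L_\epsilon(T)$ that follows from the same data: the shape of the tree and the norms of its nodes.

### 1.3 Our Solution

Call an internal node *free* if $L(g_v)=1$, and *costly* otherwise. The free nodes are those computing signed parities [Be]. A costly node has *cost* $c_v=\ln(3L(g_v))$. Free nodes and leaves have cost $0$.

For $0<\theta\le1$ define the *$\theta$-weight* $w_\theta(T)$ recursively. A leaf $l$ has weight $L(g_l)$. Otherwise put $W_\pm=w_\theta(T_\pm)$. If the root is free, the weight is $W_-+W_+$. If it has label $g$ and cost $c>0$, the weight is the minimum of $\frac12(L(g)+1)(W_-+W_+)$ and the larger solution $W$ of
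$$W^\theta+(W_-W_+/W)^\theta=\cosh(\theta c)\,(W_-^\theta+W_+^\theta).\tag{1}$$
Always $w_\theta(T)\le w(T)$, and $w_1(T)=w(T)$.

**Theorem 1.1 (Main Theorem).** *For every universal decision tree $T$, every $0<\theta\le1$ and every $0<\epsilon<1$,*
$$L_\epsilon(T)\le w_\theta(T)\,\epsilon^{1-1/\theta}\qquad\text{and}\qquad\|\widehat T\|_{2/(1+\theta)}\le w_\theta(T)^\theta.$$

At $\theta=1$ the second inequality is Bellare's theorem. To describe the gain from smaller $\theta$, put
$$S(T)=\sum_{\text{leaves }l}L(g_l),\qquad\sigma(T)^2=\max_l\sum_{\text{ancestors }v\text{ of }l}c_v^2.$$
Let $\lambda(T)=0$ if $T$ is a leaf. If the root is internal with cost $c$, let $\lambda(T)$ be the largest eigenvalue of
$$\begin{pmatrix}\lambda(T_-)&c\\c&\lambda(T_+)\end{pmatrix}.\tag{2}$$

**Corollary 1.2.** $L_\epsilon(T)\le S(T)\exp\big(\lambda(T)+\sigma(T)\sqrt{2\ln(1/\epsilon)}\big).$

We will see that $\sigma\le\lambda\le(2\sum_vc_v^2)^{1/2}$. For a decision list, then, a Euclidean norm of the costs replaces their sum in the exponent. Neither the coefficient $1$ of $\lambda$ nor the constant $\sqrt2$ in Corollary 1.2 can be lowered (Proposition 5.3). The main theorem itself is optimal shape by shape.

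**Theorem 1.3.** *Fix any full binary tree and any integers $k_v\ge0$. There is a universal decision tree $T$ of this shape, with $L(g_v)=2^{k_v}$ at each node, such that for all $0<\epsilon\le1/3$,*
$$L_\epsilon(T)\le\inf_{0<\theta\le1}w_\theta(T)\,\epsilon^{1-1/\theta}\le(6L_\epsilon(T))^{600}.$$

**Earlier work.** For ordinary decision trees, Shalev [Sha] refined the exact bound using covariances between subtrees. On the approximate side, the Chebyshev approximation of OR [NS] gives $L_{1/3}\le2^{O(\sqrt m)}$ for $m$-term DNF. Approximations of AND and other symmetric functions with controlled coefficients appear in [She2, HV, BMTW]. They can be applied to a tree one leaf at a time, but each leaf then needs error about $\epsilon/|T|$.

The closest work is that of Cornelissen, Mande and Patro [CMP], which builds on [LL, BT]. The recursion (2) with unit costs is theirs. They show that it bounds quantum query complexity, and hence approximate degree. A degree bound alone controls the coefficients only by $|T|^{O(\lambda)}$, whereas our bound has the tree size only in the linear factor $S(T)$, and charges nothing in the exponent for parity nodes.

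For example, take a tree of size $n$ with constant leaves, $\log^2n$ AND nodes, and parities elsewhere. At constant error, Bellare's theorem guarantees $n^{O(\log n)}$, the leaf-by-leaf method at best $n^{O(\sqrt{\log n})}$, and Corollary 1.2 gives $n^{O(1)}$.

Our optimality statement concerns pointwise approximation. Approximation in mean square, the subject of Mansour's conjecture, may be cheaper, and we do not settle that question.

### 1.4 Applications

Consider polynomial size trees whose nodes are parities, conjunctions and disjunctions. Bellare's applications allow $O(\log n)$ AND/OR nodes on each path. Our bounds also cover the following trees, where all the AND/OR nodes may lie on one path.

**Theorem 1.4.** *With $O(\log^2n)$ internal AND/OR nodes, these trees are agnostically learnable in polynomial time for each fixed accuracy. With $O(\log^3n)$ such nodes, they are learnable in polynomial time and have polynomial size depth two threshold circuits with polynomially bounded weights.*

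For the circuit statement, $\log^3n$ is best possible.

## 2 Preliminaries

The norm $L$ satisfies
$$L(1)=1,\qquad\|f\|_\infty\le L(f),\qquad L(fg)\le L(f)L(g),\qquad L(\operatorname{Re}f)\le L(f).\tag{3}$$
Our upper bounds on $L_\epsilon$ use only (3), so they hold for every norm with these properties.

We use the three lines theorem, the Poisson formula for a strip, and the following classical inequalities.

- **Wiener** (see [Bo]). If $\sum_ka_ky^k$ has modulus at most $1$ on the unit disc, then $|a_k|\le1-|a_0|^2$ for $k\ge1$.
- **Bernstein.** If $\phi(t)$ is a finite linear combination of exponentials $e^{i\omega t}$ with $\omega\in[-d,d]$, then $|\phi'(0)|\le d\sup_{t\in\mathbb R}|\phi(t)|$.
- **Paley–Zygmund.** If $X>0$, then $\Pr[X>\frac12\mathbf EX]\ge(\mathbf EX)^2/(4\mathbf EX^2)$.

We also use $\ln\cosh t\le t^2/2$ and $\cosh2t\le\cosh^4t$.

## 3 Main Theorem

Approximating at each node would make errors accumulate. Instead we carry an analytic family of functions through the induction and approximate once at the end. The definition comes from Calderón's complex interpolation method [Ca].

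**Definition 3.1.** A *family* assigns a function $F(z):\{-1,+1\}^n\to\mathbb C$ to each $z$ in the strip $0\le\operatorname{Re}z\le1$. It must be bounded and continuous on the strip, holomorphic inside, and satisfy $\|F(it)\|_\infty\le1$ for all real $t$. Its *height* is $\sup_tL(F(1+it))$. For boolean $f$, let $N_\theta(f)$ be the infimum of the heights of families with $F(\theta)=f$.

The constant family gives $N_\theta(f)\le L(f)$. The three lines theorem gives $N_\theta(f)\ge1$.

**Lemma 3.2.** *For boolean $f$, we have $L_\epsilon(f)\le N_\theta(f)\epsilon^{1-1/\theta}$ and $\|\widehat f\|_{2/(1+\theta)}\le N_\theta(f)^\theta$.*

**Proof.** Since $N_1(f)=L(f)$, assume $\theta<1$. Let $F$ be a family of height $H$ with $F(\theta)=f$, and put $G(z)=\epsilon^{1-z/\theta}F(z)$. By the Poisson formula, $f=G(\theta)$ is the integral of $G$ against a probability measure on the two edges of the strip. The left edge contributes a function of supremum norm at most $\epsilon$. The right edge contributes a function of spectral norm at most $H\epsilon^{1-1/\theta}$, whose real part is the required approximation.

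Next let $b$ be a real unit vector in $\ell_{2/(1-\theta)}$, the dual of $\ell_{2/(1+\theta)}$. Consider
$$\sum_{I:\,b_I\ne0}\widehat{F(z)}(I)\operatorname{sign}(b_I)\,|b_I|^{(1-z)/(1-\theta)}.$$
Its modulus is at most $1$ on the left edge, by Cauchy–Schwarz and Parseval, and at most $H$ on the right edge. The three lines theorem gives $|\sum_I\widehat f(I)b_I|\le H^\theta$. ∎

We record some facts about (1). As a quadratic in $Z=W^\theta$ it reads
$$Z^2-\cosh(\theta c)(W_-^\theta+W_+^\theta)Z+W_-^\theta W_+^\theta=0.$$
The left side is negative at $Z=W_\pm^\theta$. So the larger solution $W$ exceeds $W_-$ and $W_+$, and the ratios $r_\pm=(W_\pm/W)^\theta\in(0,1)$ satisfy
$$\frac{r_-+r_+}{1+r_-r_+}=\frac1{\cosh(\theta c)}.\tag{4}$$
For $\theta=1$ and $c=\ln(3L(g))$, equation (1) gives $W\ge(\cosh c-\frac12)(W_-+W_+)\ge\frac12(L(g)+1)(W_-+W_+)$. This shows $w_1=w$.

The key step replaces the branching indicators $(1\pm g)/2$ by analytic functions adapted to the weights of the two subtrees. Properties (a) and (b) below solve a two-point Pick interpolation problem. Property (c) is a version of Bohr's inequality [Bo] for this particular pair of functions.

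**Lemma 3.3.** *Let $r_\pm\in(0,1)$ satisfy (4), and put $a=e^{-\theta c}$. There are functions $\tau_\pm(y)=\sum_k\tau_{\pm,k}y^k$, holomorphic near the closed unit disc, such that*

(a) $\tau_+(a)=r_+$, $\tau_-(-a)=r_-$, *and* $\tau_+(-a)=\tau_-(a)=0$;

(b) $|\tau_-(y)|+|\tau_+(y)|\le1$ *for* $|y|\le1$;

(c) $\sum_{k\ge0}(|\tau_{-,k}|+|\tau_{+,k}|)3^{-k}\le1$.

**Proof.** Equation (4) says that $\operatorname{artanh}r_-+\operatorname{artanh}r_+=2\operatorname{artanh}a$. Put
$$b=\tanh\frac{\operatorname{artanh}r_+-\operatorname{artanh}r_-}{2},\qquad u(y)=\frac{y+b}{1+by}.$$
Then $u$ is an automorphism of the disc with $u(a)=r_+$, $u(-a)=-r_-$ and $u(0)=b\in(-r_-,r_+)$. Let $J_\pm=r_\pm+1/r_\pm>2$ and $J=J_-+J_+$, and define
$$\tau_+=\frac{u^2+J_-u+1}{J},\qquad\tau_-=\frac{u^2-J_+u+1}{J}.$$
Substitution gives (a).

When $|u|=1$ we have $J|\tau_+|=J_-+2\operatorname{Re}u$ and $J|\tau_-|=J_+-2\operatorname{Re}u$. So $|\tau_-|+|\tau_+|=1$ on the circle, and (b) follows by subharmonicity.

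For (c), put $s=\tau_++\tau_-$ and note that $\tau_+-\tau_-=u$. The numerators of $\tau_+$ and $\tau_-$ factor as $(u+r_-)(u+1/r_-)$ and $(r_+-u)(1/r_+-u)$. Both are positive at $u=b$, so the $k=0$ term of (c) is $s_0=s(0)$. Since $J_\pm\ge2$,
$$J(1-s_0)=(1+b)(J_+-1-b)+(1-b)(J_--1+b)\ge\tfrac12J(1-b^2).$$
Both $s$ and $u$ are bounded by $1$ and have real Taylor coefficients $s_k,u_k$. For $k\ge1$, Wiener's inequality therefore gives
$$|\tau_{-,k}|+|\tau_{+,k}|=\max(|s_k|,|u_k|)\le\max(1-s_0^2,\,1-b^2)\le2(1-s_0).$$
The sum in (c) is thus at most $s_0+2(1-s_0)\sum_{k\ge1}3^{-k}=1$. ∎

**Lemma 3.4.** *Let the root of $T$ be internal with label $g$. Suppose $N_\theta(T_\pm)\le W_\pm$ and $\ln(3N_\theta(g))\le c$. Then*

(a) $N_\theta(T)\le\frac12(L(g)+1)(W_-+W_+)$;

(b) *$N_\theta(T)$ is at most the larger solution $W$ of (1).*

**Proof.** By continuity we may assume that the hypotheses are strict. Choose families $F_\pm$ with $F_\pm(\theta)=T_\pm$ and heights at most $W_\pm$. The family $\frac{1-g}2F_-+\frac{1+g}2F_+$ proves (a).

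For (b), choose a family $G$ with $G(\theta)=g$ and height at most $e^c/3$. Put $Y(z)=e^{-cz}G(z)$. Then $Y$ is a family of height at most $1/3$, and $Y(\theta)=e^{-\theta c}g$. By the three lines theorem, $\|Y(z)\|_\infty\le1$ throughout the strip. Apply Lemma 3.3 with $r_\pm=(W_\pm/W)^\theta$, and set
$$F(z)=\sum_\pm(W/W_\pm)^z\,\tau_\pm(Y(z))\,F_\pm(z),$$
where $\tau_\pm$ acts pointwise.

At $z=\theta$, Lemma 3.3(a) gives $\tau_\pm(Y)=r_\pm(1\pm g)/2$, so $F(\theta)=T$. On the left edge, Lemma 3.3(b) gives $\|F\|_\infty\le1$. On the right edge, (3) and Lemma 3.3(c) give
$$L(F)\le W\sum_\pm L(\tau_\pm(Y))\le W\sum_\pm\sum_k|\tau_{\pm,k}|3^{-k}\le W.\qquad∎$$

**Proof of Theorem 1.1.** We have $N_\theta(g_v)\le L(g_v)$ at every node. Induction using Lemma 3.4 gives $N_\theta(T)\le w_\theta(T)$. Now apply Lemma 3.2. ∎

## 4 Estimating the weights

The weights can be computed from the leaves up, but a closed form is more convenient. Put
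$$P_T(\theta)=\max_l\sum_{\text{ancestors }v\text{ of }l}\ln\cosh(\theta c_v),$$
so that $P_T(\theta)\le\theta^2\sigma(T)^2/2$.

**Proposition 4.1.** $w_\theta(T)\le S(T)\exp\big(\lambda(T)+P_T(\theta)/\theta\big).$

**Proof.** Call the right side $U(T)$ and use induction. Leaves are immediate. At a free root, $S$ is additive, while $\lambda$ and $P$ are the maxima of their values on the subtrees. Hence $U(T_-)+U(T_+)\le U(T)$.

Suppose the root has cost $c>0$. Put $h=\cosh(\theta c)$ and $\beta_\pm=\theta(\lambda(T)-\lambda(T_\pm))$. By (2), $\beta_\pm>0$ and $\beta_-\beta_+=(\theta c)^2$. The induction hypothesis gives
$$(w_\theta(T_\pm)/U(T))^\theta\le t_\pm:=e^{-\beta_\pm}/h<1.$$
Now
$$(e^{\beta_-}-1)(e^{\beta_+}-1)\ge(\theta c)^2\ge\tanh^2(\theta c)=1-h^{-2},$$
which rearranges to $(t_-+t_+)/(1+t_-t_+)\le1/h$. The left side of (4) is strictly increasing in each variable on $(0,1)$. So the larger solution of (1) is at most $U(T)$. ∎

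**Proof of Corollary 1.2.** Let $E=\ln(1/\epsilon)$. By Theorem 1.1 and Proposition 4.1,
$$\ln L_\epsilon(T)\le\ln S+\lambda+\theta\sigma^2/2+(1/\theta-1)E.$$
Take $\theta=\sqrt{2E}/\sigma$ if $\sigma>\sqrt{2E}$, and $\theta=1$ otherwise. ∎

The *rank* $\rho$ of a leaf is $0$. The rank of any other tree is the larger of the ranks of its subtrees, plus one if they are equal. It is at most $\log_2|T|$. The upper bounds below extend the size and rank bounds of [CMP] to general costs.

**Proposition 4.2.** $\sigma\le\lambda\le\min\{(2\sum_vc_v^2)^{1/2},\ 2\sigma\sqrt\rho\}.$

**Proof.** The number $\lambda(T)$ is the operator norm of (2). It is at least the length of either column and at most the Frobenius norm. Induction gives the first two bounds.

For the last, fix $t>0$. We show by induction that $\lambda\le\mu:=\rho t+\sigma^2/t$. Both differences $\mu-\lambda(T_\pm)$ are at least $c^2/t$. One is also at least $t$, because one subtree has smaller rank. Their product is at least $c^2$, so $\lambda\le\mu$. Now optimize $t$. ∎

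## 5 Generic decision trees

We now prove Theorem 1.3. Give each node $v$ its own block of $2k_v+1$ variables. Let $g_v$ be the first variable times the $\pm1$ valued inner product function of the other $2k_v$. Then $g_v$ has mean zero and $4^{k_v}$ nonzero Fourier coefficients, each of modulus $2^{-k_v}$. Hence $L(g_v)=2^{k_v}$.

Call the resulting tree $T$ *generic*. Let $f(y)$ be the tree of the same shape with a separate variable $y_v$ at each node, leaves included. The *cost* of a monomial $\chi_I(y)$ is $c(I)=\sum_{v\in I}c_v$. Let $\kappa>0$ satisfy $\ln L(g_v)\ge\kappa c_v$ for all $v$. The value $\kappa=1/3$ always works.

The first lemma is an averaging argument of the kind used in lifting theorems such as [SZ].

**Lemma 5.1.** *Let $B=L_\epsilon(T)$. Then $B\ge(1-\epsilon)S(T)$. Also, for each $d\ge0$, some real polynomial with all monomials of cost at most $d$ approximates $f$ pointwise within $\epsilon+Be^{-\kappa d}$.*

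**Proof.** Let $p$ attain $B$, and put $q(y)=\mathbf E[p(x)\mid g_v(x)=y_v\text{ for all }v]$. Then $\|f-q\|_\infty\le\epsilon$. The blocks are independent, and a nonconstant character $\chi_A$ on block $v$ has conditional expectation $\widehat g_v(A)y_v$. Since $|\widehat g_v(A)|\le1/L(g_v)$,
$$\sum_I|\widehat q(I)|\prod_{v\in I}L(g_v)\le B.\tag{5}$$
Deleting the monomials of cost greater than $d$ proves the second claim.

For the first, fix the internal variables so that leaf $l$ is reached. Then $f=y_l$, so the coefficient of $y_l$ in the restriction of $q$ is at least $1-\epsilon$. Thus $\sum|\widehat q(I)|\ge1-\epsilon$, summing over the sets $I$ whose only leaf is $l$. Multiply by $L(g_l)$, sum over $l$, and use (5). ∎

Part (a) of the next lemma adapts the spectral sensitivity bound of Aaronson et al. [ABKRT]. Part (b) is the weighted AND bound of Bogdanov et al. [BMTW], whose argument we include.

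**Lemma 5.2.** *Let $q$ be real with all monomials of cost at most $d$, and put $\eta=\|f-q\|_\infty$.*

(a) *If $\eta\le1/2$, then $\lambda(T)\le6d$.*

(b) *For a leaf $l$, let $R_l=\sum_vc_v\xi_v$, where $v$ ranges over its ancestors and the $\xi_v$ are independent uniform signs. Then $\eta\ge2\Pr[R_l>d]$.*

**Proof.** (a) At each internal node $v$, let $(\sqrt{\pi_v^-},\sqrt{\pi_v^+})$ be a nonnegative unit eigenvector for the largest eigenvalue of (2). Let $\pi$ be the product distribution with $\Pr[y_v=\pm1]=\pi_v^\pm$ at internal nodes and uniform leaf variables. Expanding the Rayleigh quotients recursively gives
$$\lambda(T)=\sum_{v\text{ internal}}2c_v\sqrt{\pi_v^-\pi_v^+}\ \Pr_\pi[v\text{ is reached}].\tag{6}$$

Use the counting inner product on functions of $y$. Let $u$ and $u'$ be $\sqrt\pi$ times the indicators of $f=1$ and $f=-1$ respectively. Then $\|u\|\|u'\|\le1/2$. Let $Q$ be multiplication by $q$, and define $D$ by $D\chi_I=c(I)\chi_I$. The function
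$$\phi(t)=\langle u,e^{itD}Qe^{-itD}u'\rangle$$
has modulus at most $3/4$. Its frequencies lie in $[-d,d]$, because $|c(I)-c(I')|\le c(I\triangle I')$. Bernstein's inequality gives $\langle u,(DQ-QD)u'\rangle\le3d/4$.

Write $y^v$ for $y$ with coordinate $v$ flipped. Since $(Dh)(y)=\sum_vc_v(h(y)-h(y^v))/2$, this inner product equals
$$\sum_v\frac{c_v}2\sum_{y:\ f(y)=1,\ f(y^v)=-1}\sqrt{\pi(y)\pi(y^v)}\,\big(q(y)-q(y^v)\big).$$
Each difference $q(y)-q(y^v)$ here is at least $1$. If $y$ reaches the internal node $v$, then $y$ and $y^v$ reach distinct leaves, whose variables take the required values with probability $1/4$. Summing over both values of $y_v$, the inner sum is at least $\frac14\cdot2\sqrt{\pi_v^-\pi_v^+}\Pr_\pi[v\text{ is reached}]$. By (6), $\lambda/8\le3d/4$.

(b) Set $y_l=1$, set the other leaf variables to $-1$, and fix the internal variables off the path to $l$. On the remaining $m$ variables, $f$ equals $1$ at a single point $y^*$ and $-1$ elsewhere. Let $C$ be their total cost, and let $\mathcal H$ consist of their subsets of cost greater than $(C+d)/2$. Then $|\mathcal H|=2^m\Pr[R_l>d]$.

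Put $u=\sum_{I\in\mathcal H}\chi_I(y^*)\chi_I$, and define $u'$ in the same way from the complements of these sets. A monomial of $u$ and one of $u'$ differ in cost by more than $d$. So $\mathbf E[uu']=\mathbf E[uqu']=0$ under the uniform distribution, and
$$2\cdot2^{-m}|\mathcal H|^2=\mathbf E[u(f-q)u']\le\eta|\mathcal H|.\qquad∎$$

**Proof of Theorem 1.3.** The first inequality is Theorem 1.1. For the second, put $B=L_\epsilon(T)$, $b=\ln(6B)$ and $E=\ln(1/\epsilon)$. Lemma 5.1 gives $0\le\ln S(T)\le b$. Taking $d=3b$ there and applying Lemma 5.2(a), we get $\sigma\le\lambda\le18b$.

We claim that
$$\theta\le1/32\ \text{ and }\ P_T(\theta)\le E/3\quad\Longrightarrow\quad P_T(\theta)/\theta\le18b.\tag{7}$$
Write $P=P_T(\theta)$. If $P\le2$, then $P^2\le2P\le\theta^2\sigma^2$, and (7) follows.

If $P>2$, choose a leaf $l$ attaining $P$. Then $\mathbf Ee^{\theta R_l}=e^P$ and $\mathbf Ee^{2\theta R_l}\le e^{4P}$. Since $P-\ln2\ge P/2$, Paley–Zygmund gives $\Pr[R_l>P/(2\theta)]\ge e^{-2P}/4$. By Lemmas 5.1 and 5.2(b),
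$$\tfrac12e^{-2P}\le\epsilon+Be^{-P/(6\theta)}.$$
But $\epsilon\le e^{-3P}\le e^{-2P}/4$. Hence $b\ge P/(6\theta)-2P\ge P/(12\theta)$, proving (7).

By Proposition 4.1 it now suffices to find $\theta$ with
$$P_T(\theta)/\theta+(1/\theta-1)E\le576b.$$
If $P_T(1/32)\ge E/3$, choose $\theta\le1/32$ with $P_T(\theta)=E/3$. By (7) the left side is at most $72b$. Otherwise take $\theta=1$. Applying (7) at $1/32$ gives $P_T(1)\le4^5P_T(1/32)\le576b$. ∎

**Proposition 5.3.** *Suppose constants $A_0,A_1,A_2$ satisfy*
$$\ln L_\epsilon(T)\le A_0(1+\ln S)+A_1\lambda+A_2\sigma\sqrt{\ln(1/\epsilon)}$$
*for all $T$ and all $0<\epsilon\le1/3$. Then $A_1\ge1$ and $A_2\ge\sqrt2$.*

**Proof.** Use the node function above with norm $M=2^k>1$ and cost $c=\ln(3M)$.

The product of $m$ copies on disjoint blocks is computed by a complete tree with $S=2^m$, $\lambda=mc$ and $\sigma=c\sqrt m$. If $p$ approximates it within $1/3$, then $2/3\le\mathbf E[Tp]\le L(p)M^{-m}$. Letting $m\to\infty$ and then $M\to\infty$ gives $A_1\ge1$.

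Next take a generic decision list with $m$ such internal nodes and leaves of norm $1$. Here $S=m+1$, $\sigma=c\sqrt m$ and $\lambda\le\sqrt2\sigma$, and we may take $\kappa=(\ln M)/c$. Fix $t\ge1$, and let $\epsilon$ be the probability that a standard normal variable exceeds $t$. Lemmas 5.1 and 5.2(b) with $d=t\sigma$, together with the central limit theorem, give $L_\epsilon(T)\ge(\epsilon-o(1))e^{\kappa t\sigma}$ as $m\to\infty$. Thus
$$\kappa t\le\sqrt2A_1+A_2\sqrt{\ln(1/\epsilon)}.$$
Let $t\to\infty$, so that $\ln(1/\epsilon)\sim t^2/2$, and then let $M\to\infty$. ∎

## 6 Applications

### 6.1 Preliminaries

All learning is under the uniform distribution with membership queries, and succeeds with probability $1-\delta$. An *agnostic* learner receives an arbitrary boolean target and must come within $\epsilon$ of the least error attained in the class. We use two known results.

**Theorem 6.1** [GKK]. *Given $t$ and queries to a boolean $\varphi$, one can find in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$ a boolean hypothesis of error at most $\frac12\min_{L(p)\le t}\mathbf E|p-\varphi|+\epsilon$.*

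**Theorem 6.2** [BS, Ja]. *Suppose every $f$ in a class of boolean functions has a real $p$ with $fp\ge1$ everywhere and $L(p)\le\mathrm{poly}(n)$. Then these functions are majorities of polynomially many signed parities. They have polynomial size depth two threshold circuits with polynomially bounded weights, and are learnable in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

### 6.2 Learning Decision Trees

**Theorem 6.3.** *Trees with $w_\theta(T)\le W$ are agnostically learnable in time $\mathrm{poly}(n,W,(2/\epsilon)^{1/\theta},\log(1/\delta))$. Trees with $S(T)\le\mathrm{poly}(n)$ and $\lambda(T)=O(\log n)$ are agnostically learnable in polynomial time for each fixed $\epsilon$.*

**Proof.** Let $T$ be the tree in the class closest to the target $\varphi$. If $\|p-T\|_\infty\le\epsilon/2$, then $\frac12\mathbf E|p-\varphi|\le\Pr[T\ne\varphi]+\epsilon/4$. Apply Theorem 6.1 with accuracy $\epsilon/2$. Bound $L(p)$ by Theorem 1.1 for the first claim, and by Corollary 1.2 and $\sigma\le\lambda$ for the second. ∎

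Conjunctions and disjunctions have norm at most $3$. So Proposition 4.2 gives the first part of Theorem 1.4. It also covers polynomial size trees of rank $\rho$ with $O((\log^2n)/\rho)$ AND/OR nodes on each path. Since $\rho=O(\log n)$, this includes Bellare's class.

### 6.3 Neural Nets

When only the sign matters, we can cut a tree into pieces and give them geometrically decreasing weights. Klivans and Servedio [KS] introduced this device for decision lists, obtaining weight $2^{\tilde O(m^{1/3})}$ for length $m$; see also [PP]. Corollary 1.2 lets us use it on arbitrary trees.

**Theorem 6.4.** *Let $T$ have $m$ costly nodes, each of norm at most $M$, where $M\ge2$. There is a real $p$ with $Tp\ge1$ everywhere and $L(p)\le S(T)M^{O(m^{1/3})}$.*

**Proof.** If $m=0$, take $p=T$. Otherwise replace each $g_v$ by a variable $y_v$, obtaining a tree $f(y)$, and work with the norm
$$\|q\|_*=\sum_I|\widehat q(I)|\prod_{v\in I}L(g_v).$$
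It satisfies (3), so Corollary 1.2 applies to it. Fixing variables does not increase it. Substituting $y_v=g_v$ in $q$ yields a function of spectral norm at most $\|q\|_*$.

Fix an integer $b\ge1$ and put $K=S(T)(3M)^{4\sqrt b}$. By Corollary 1.2 and Proposition 4.2, each tree below with at most $b$ costly nodes has a $1/4$-approximation of norm at most $K$. We recursively construct $p$ and $\gamma>0$ with $\gamma\le fp\le1$. In the recursion, $f$ and $m$ refer to the current subtree.

If $m\le b$, take $4/5$ of such an approximation, and $\gamma=1/15$.

If $m>b$, walk down from the root, always entering a subtree with the larger number of costly nodes. Let $v$ be the last node whose subtree has at least $m-b$ of them. Then $v$ is internal. Its two subtrees have $m_1\ge m_2$ costly nodes, with $m_1<m-b$ and $m_1+m_2\le m$. Obtain $(p_1,\gamma_1)$ and $(p_2,\gamma_2)$ for them recursively.

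Let $f_0$ be $0$ on inputs reaching $v$ and equal to $f$ elsewhere. It is the average of the two trees obtained by replacing the subtree at $v$ with a constant $\pm1$. Each has at most $b$ costly nodes, so $f_0$ has a $1/4$-approximation $q$ with $\|q\|_*\le K$. Obtain $q'$ from $q$ by fixing the ancestors of $v$ so that $v$ is reached. Then $|q'|\le1/4$ everywhere. Hence $p_0=\frac23(q-q')$ vanishes on inputs reaching $v$, satisfies $1/3\le fp_0\le1$ elsewhere, and has norm at most $2K$.

Let $u=(1\pm y_v)/2$ indicate that $y_v$ selects the second subtree. Set
$$p=\tfrac1{15}\,(12p_0+2up_2+\gamma_2p_1).$$
Then $|p|\le1$, and there are three cases.

- If $v$ is not reached, then $15fp\ge4-2-1=1$.
- If the second subtree is reached, then $15fp\ge2\gamma_2-\gamma_2=\gamma_2$.
- If the first subtree is reached, then $15fp\ge\gamma_1\gamma_2$.

So we may take $\gamma=\gamma_1\gamma_2/15$. Also $\|p\|_*\le\max(2K,M\|p_2\|_*,\|p_1\|_*)$. Since $\max(m_2,1)\le m/2$, induction gives $\|p\|_*\le2KM^{\log_2\max(m,1)}$.

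For $m>b$ the recursion makes at most $2m/b-1$ splits. If both $m_i$ exceed $b$, this follows inductively from $m_1+m_2\le m$. If only $m_1$ does, it follows from $m_1<m-b$. If neither does, there is one split. Thus there are always at most $1+4m/b$ calls, and $\gamma\ge15^{-1-4m/b}$. Choose $b=\lceil m^{2/3}\rceil$ for the whole tree and take $p/\gamma$. ∎

Theorems 6.2 and 6.4 complete the proof of Theorem 1.4. To see that its circuit statement is optimal, recall that Buhrman, Vereshchagin and de Wolf [BVW] exhibit a decision list of $m$ conjunctions with discrepancy $2^{-\Omega(m^{1/3})}$. By the discriminator lemma [HMPST], it requires depth two majority circuits of size $2^{\Omega(m^{1/3})}$.

## 7 Extensions

At constant error the costly nodes need only have small *approximate* norms. This admits new nodes: the Hamming ball of radius one has bounded approximate norm and unbounded exact norm [CHZZ]. Define $\tilde\lambda(T)$ by (2), giving each costly node the cost $\tilde c_v=\ln(3L_{1/3}(g_v))\ge\ln2$.

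**Theorem 7.1.** $L_{1/3}(T)\le S(T)\,e^{35\tilde\lambda(T)}.$

**Proof.** We may assume that some node is costly. Put $\theta=1/(25\tilde\lambda)$. For a costly node with label $g$, let $K=3L_{1/3}(g)\ge2$ and $r=K^{2\theta}$. Since $\ln K\le\tilde\lambda$, we have $1\le r\le1.1$.

Let $p$ be $3/4$ of an optimal approximation to $g$, and put $u=1-p^2$. Then $L(p)=K/4$, $\frac12\le gp\le1$, $0\le u\le\frac34$ and $L(u)\le5K^2/16$. As in [She1], we use the series $(1-t)^{-1/2}=\sum_kb_kt^k$, where $0\le b_k\le1$. Define
$$F(z)=K^{4(z-\theta)}\,p\sum_kb_k\big(K^{2(\theta-z)}u\big)^k.$$
The series converges uniformly on the strip, and $F(\theta)=p/|p|=g$. On the left edge,
$$|F|\le r^{-2}\sqrt{\frac{1-u}{1-ru}}\le r^{-2}(4-3r)^{-1/2}\le1,$$
because $4-3r-r^{-4}$ is concave and nonnegative at $r=1$ and $r=1.1$. On the right edge, $L(F)\le\frac14K^5\sum_k(5r/16)^k\le K^5/2$. Hence $\ln(3N_\theta(g))\le6\ln K$.

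Lemma 3.4 therefore applies with costs $6\tilde c_v$. The proofs in Section 4 hold for these costs too, and give
$$N_\theta(T)\le S(T)\exp(6\tilde\lambda+18\theta\tilde\lambda^2)\le S(T)e^{7\tilde\lambda}.$$
Lemma 3.2 contributes a further factor of at most $3^{25\tilde\lambda}\le e^{28\tilde\lambda}$. ∎

The factorization norm $\gamma_2$ of matrices satisfies (3) for the entrywise product. Our upper bounds on $L_\epsilon$ thus hold also for the approximate $\gamma_2$ norm of decision trees whose nodes are sign matrices.
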